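\documentclass[preprint,12pt]{elsarticle}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newproof{pf}{Proof}

\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cW{\mathcal{W}}
\def\F{\mathbb{F}_2}
\def\ra{\rightarrow}
\def\by{\mathrel{\triangleleft}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\begin{frontmatter}

\title{Model-checking $ATL$ under Imperfect Information and Perfect Recall
       Semantics is Undecidable on Linear Game Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model checking alternating-time temporal logic under imperfect information
and perfect recall is known to be undecidable. We show that it stays
undecidable on game structures that are linear over the two-element field:
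states and actions are vectors, transitions and observations are linear maps,
the initial state is zero, and the only atomic proposition holds on a
subspace. The formula is fixed, and says that a coalition of twelve agents can
keep the state in that subspace. The reduction is from the immortality problem
for Turing machines. For coalitions of two agents we prove that the same
question is decidable, and that it becomes undecidable if the opponent first
chooses one of twelve linear structures and hides this choice from one agent.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Alternating-time Temporal Logic ($ATL$) \cite{AHK} describes what coalitions
of agents can achieve in a {\em concurrent game structure} ($CGS$). Its basic
safety formula $\coal{A}\Box ok$ says that the coalition $A$ can keep the
proposition $ok$ true forever, whatever the other agents do. Under
{\em imperfect information} and {\em perfect recall}, each agent sees only a
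part of each state, and chooses its action from everything it has seen so far.

Dima and \c Tiplea \cite{DT} proved that model checking is undecidable under
this semantics, already for $\coal{\{1,2\}}\Box ok$ with three agents. The
phenomenon goes back to work on team games \cite{PR79} and distributed
synthesis \cite{PR90}, and it has been shown to survive many restrictions.
Schewe \cite{Sch} restricts the specification language. Berwanger and van den
Bogaard \cite{BB} let each of two agents take a single binary decision. Yin
\cite{Yin} lets the binary decisions of two observers be combined by an
exclusive or. Bollig et al.\ \cite{Bol} determine the assumptions on message
loss under which synthesis for two processes is undecidable. On the positive
side, model checking is decidable when the agents' observations are nested
\cite{BMM}.

These lower bounds all use an arbitrary finite automaton, or a temporal
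formula, to check the simulated computation. In this paper we ask what happens
when the system can do nothing but add bits modulo~$2$. We call a $CGS$
{\em linear} if its transitions and observations are linear maps over $\F$ and
its propositions hold on subspaces. For a single agent, $\coal{A}\Box ok$ is
then a finite-field form of disturbance decoupling with measurement feedback,
a problem that control theory solves, for linear controllers, by linear
algebra \cite{Schu}.

We prove that $\coal{\{1,\ldots,12\}}\Box ok$ is undecidable on linear
structures (Theorem~\ref{T1}). In our structures each member of the coalition
observes at most two bits per step, the only opponent plays three bits per
step, and the state is determined by the last three action tuples. To our
knowledge, no undecidability result was known for linear structures, with any
number of agents.

Our coalition is larger than the one in \cite{DT}, and some increase is
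unavoidable: on linear structures $\coal{\{1,2\}}\Box ok$ is decidable, even
if $ok$ holds on an arbitrary set of states (Theorem~\ref{T2}). The three
agents and the formula of \cite{DT} do suffice for structures that are linear
after the first move (Corollary~\ref{Cor}). We do not settle linear structures
with coalitions of three to eleven agents.

The closest techniques come from network coding. Dougherty, Freiling and Zeger
encoded polynomial equations in networks, in the manner of von Staudt
\cite{DFZ08}, and used the Fano and non-Fano configurations to show that
nonlinear codes can be necessary \cite{DFZ05}. Li \cite{Li} and K\"uhne and
Yashfe \cite{KY} proved undecidability results for network coding and for
entropic matroids. There the unbounded resource is the alphabet, and the
problems are finite once the alphabet is fixed. Here the alphabets are part of
the input, and the unbounded resource is recall. We also use Hooper's theorem
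\cite{Hoo}, the description of a Turing machine by its traces \cite{Kur}, and
the algebraic equations of unambiguous grammars \cite{CS}. Other borrowed
ideas are credited where they occur.

\section{Alternating-time Temporal Logic}

We use the definitions of \cite{DT}. The empty word is $\lambda$. All vector
spaces are over $\F$, so addition and subtraction coincide, and every additive
map is linear.

\paragraph{$ATL$ syntax}

Formulas are built from atomic propositions by Boolean connectives and by the
operators $\coal{A}\bigcirc\varphi$, $\coal{A}\Box\varphi$ and
$\coal{A}\varphi\,U\psi$, where $A$ is a non-empty set of agents. We need only
the formulas $\coal{A}\Box ok$ with $ok$ atomic.

\paragraph{$ATL$ semantics}

A {\em $CGS$ under imperfect information} $\cG$ has agents $1,\ldots,k$ and a
finite set $S$ of states labeled by atomic propositions. Agent $i$ has an
equivalence relation $\sim_i$ on $S$ and, at each state $s$, a finite
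non-empty set $d(i,s)$ of actions, which depends only on the $\sim_i$-class of
$s$. A state and one available action for each agent determine the next state.

A {\em perfect recall strategy} for agent $i$ assigns to each sequence
$s_0\cdots s_n$ of states an action in $d(i,s_n)$, which depends only on the
sequence of $\sim_i$-classes of $s_0,\ldots,s_n$. An {\em outcome} from $s$ of
a family $(\sigma_i\mid i\in A)$ of such strategies is an infinite sequence of
states that starts in $s$ and arises when the agents in $A$ follow their
strategies and the others take any available actions. The family is
{\em winning} if every state of every outcome is labeled by $ok$. We write
$(\cG,s)\models_{iR}\coal{A}\Box ok$ if a winning family exists.

\paragraph{Linear game structures}

A $CGS$ has {\em linear dynamics} if:
\begin{itemize}
\item $S$ is a vector space, and $d(i,s)$ is a vector space $Act_i$ that does
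  not depend on $s$;
\item the successor of $s$ under $(\alpha_1,\ldots,\alpha_k)$ is
  $Ts+T_1\alpha_1+\cdots+T_k\alpha_k$, for some linear maps
  $T,T_1,\ldots,T_k$;
\item $s\sim_i s'$ iff $O_is=O_is'$, for some linear maps $O_1,\ldots,O_k$.
\end{itemize}
We call $O_is$ the {\em observation} of agent $i$ in $s$. The structure is
{\em linear} if, in addition, each atomic proposition holds on a subspace
of~$S$.

\paragraph{Streams and operators}

A {\em stream} is an infinite sequence $u=u_0u_1\cdots$ of bits, and $V$ is
the vector space of streams. We write $u\cdot v$ for the bitwise product, and
$zu=0u_0u_1\cdots$ for the delay of $u$ by one step. The map $z$ is injective,
and $z(u\cdot v)=zu\cdot zv$.

A map from tuples of streams to streams is {\em causal} if bit $t$ of its
value depends only on bits $0,\ldots,t$ of its arguments. An {\em operator} is
a causal linear map $V\ra V$, that is, an infinite lower triangular matrix. It
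is {\em diagonal} if it has the form $u\mapsto p\cdot u$. An operator $K$ has
{\em delay $n$} if $Kz^jV\subseteq z^{j+n}V$ for all $j\geq0$. Delays add under
composition, and only the zero operator has every delay. The operators of
delay $1$ are those of the form $zK$, with $K$ an operator.

For an operator $P$ and $k\geq 0$, the {\em $k$th shift} of $P$ is the operator
$P_k$ defined by $z^kP_k=Pz^k$. If the diagonal of $P$ is $p_0p_1\cdots$, then
the diagonal of $P_k$ is $p_kp_{k+1}\cdots$.

\section{Undecidability of Model Checking $ATL_{iR}$ on Linear Structures}

We consider deterministic Turing machines with one two-way infinite tape. A
machine $M$ is given by a finite non-empty set $\Delta$ of instructions. Each
instruction has a source state, a symbol read, a target state, a symbol
written, and a direction $L$ or $R$. The machine halts when no instruction
applies. A {\em configuration} consists of any state, any head position, and
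any contents of the whole tape. The machine is {\em immortal} if it runs
forever from some configuration. Hooper \cite{Hoo} proved that it is
undecidable whether a given machine is immortal.

From $M$ we construct a linear structure $\cG$ with thirteen agents such that
$M$ is immortal iff $(\cG,0)\models_{iR}\coal{\{1,\ldots,12\}}\Box ok$.

\paragraph{Intuition first}

A linear structure cannot check a computation step, but it can check that two
sums of bits are equal. Suppose that one agent sees a stream $y$ and outputs
$\varphi(y)$, a second sees $w$ and outputs $\psi(w)$, and a third sees only
$y+w$ and must output $\varphi(y)+\psi(w)$. Then $\varphi$ and $\psi$ are, up
to constants, the same operator. If another agent has a similar task but sees
$y+z\psi(w)$, we obtain a product of operators. In this way we can force the
coalition to solve polynomial equations whose unknowns are operators.

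One unknown, $P$, carries on its diagonal the code of an infinite run of $M$.
The equations say that certain sums, with one term for each possible error in
the run, are zero. If $P$ is diagonal, this means that there are no errors. If
$P$ has entries below the diagonal, however, the terms of a sum might cancel.
This is the main difficulty, because an agent with perfect recall cannot be
made to ignore its past inputs.

Cancellation is impossible if the shifts of $P$ are commuting idempotents. We
obtain these infinitely many relations from four identities, which involve a
binary operation $B$ on streams. The intended operation is the bitwise product.
Seven agents, whose views are the seven lines of the Fano plane, are forced to
compute such an operation, although every test they must pass is linear.

\paragraph{Equations associated to $M$}

For $X\in\{L,R\}$, let $\bar X$ be the opposite direction and let $\Delta_X$
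be the set of instructions with direction $X$. Let $D_X\subseteq\Delta^*$
consist of the words that have equally many letters from $\Delta_X$ and from
$\Delta_{\bar X}$, and in which no prefix has more letters from
$\Delta_{\bar X}$ than from $\Delta_X$. We have the unambiguous decomposition
\begin{equation}\label{Edyck}
D_X=\{\lambda\}\ \cup\ \Delta_X\,D_X\,\Delta_{\bar X}\,D_X .
\end{equation}

Number the instructions $0,\ldots,N-1$. Encode instruction $\tau$ with number
$i$ by $\gamma(\tau)=1^i0$, and extend $\gamma$ to words and languages. Let
$\cF$ be the finite family consisting of the following binary languages:
\begin{itemize}
\item[(F1)] $\{1^N\}$;
\item[(F2)] $\{0\gamma(\tau\tau')\}$, whenever the target state of $\tau$ is
  not the source state of $\tau'$;
\item[(F3)] $0\gamma(\tau D_X\Delta_{\bar X}\tau')$, whenever
  $\tau\in\Delta_X$ and the symbol written by $\tau$ is not the symbol read by
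  $\tau'$.
\end{itemize}
In a word of $\tau D_X\Delta_{\bar X}\tau'$, the last instruction comes at the
first return of the head to the cell on which $\tau$ was executed. Since
$\gamma$ is a prefix code, each language in $\cF$ is therefore prefix-free.

\begin{claim}\label{C1}
$M$ is immortal iff some stream has no factor in any language of $\cF$.
\end{claim}
\begin{pf}
A sequence $\tau_0\tau_1\cdots$ of instructions is executed from some
configuration iff consecutive states match and each return to a cell reads
the symbol last written there. Indeed, if these conditions hold, we can fill
each visited cell with the symbol read at its first visit.

If $\tau_0\tau_1\cdots$ is such a sequence, take
$p=0\gamma(\tau_0\tau_1\cdots)$. It avoids $1^N$, and $0\gamma(v)$ is a factor
of $p$ iff $v$ is a factor of $\tau_0\tau_1\cdots$. Hence $p$ avoids all the
languages of $\cF$. Conversely, a stream that avoids $1^N$ has a suffix of the
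form $0\gamma(\tau_0\tau_1\cdots)$, and avoiding (F2) and (F3) gives the two
conditions.
\qed
\end{pf}

We now work with polynomials over $\F$ in four noncommuting variables
$g_0,\ldots,g_3$. Put $\xi_1=g_1$ and $\xi_0=g_0+g_1$. For a binary word
$v=v_0\cdots v_{n-1}$ let $[v]=\xi_{v_{n-1}}\cdots\xi_{v_0}$, so that
$[vv']=[v'][v]$. Put
$$E_X=\sum_{\tau\in\Delta_X}[\gamma(\tau)],\qquad Y_R=1+g_2,\qquad Y_L=1+g_3 .$$
The finite set $\cE$ consists of the following polynomials:
\begin{itemize}
\item[(E1)] $Y_X+1+Y_XE_{\bar X}Y_XE_X$, for $X\in\{L,R\}$;
\item[(E2)] $[v]$, for each language $\{v\}$ in (F1) or (F2);
\item[(E3)] $[\gamma(\tau')]\,E_{\bar X}\,Y_X\,[0\gamma(\tau)]$, for each
  $\tau,\tau',X$ as in (F3).
\end{itemize}
A {\em solution} of $\cE$ is a triple $(K_1,K_2,K_3)$ of operators such that
all these polynomials vanish under the substitution $g_0=z$ and $g_j=zK_j$ for
$j=1,2,3$.

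\begin{claim}\label{C2}
The following properties hold:
\begin{enumerate}
\item if $M$ is immortal, then $\cE$ has a solution in which $K_1$ is diagonal;
\item if $\cE$ has a solution in which the shifts of $K_1$ are pairwise
  commuting idempotents, then $M$ is immortal.
\end{enumerate}
\end{claim}
\begin{pf}
Fix an operator $P=K_1$ with diagonal $p$, and substitute $g_0=z$ and
$g_1=zP$. By induction on $n=|v|$,
\begin{equation}\label{Ecyl}
[v]=z^n\Pi_v,\qquad\mbox{where }\
\Pi_v=(P_{n-1}+1+v_{n-1})\cdots(P_0+1+v_0).
\end{equation}
The $t$th diagonal entry of $\Pi_v$ is $1$ iff $v$ occurs in $p$ at position
$t$. Since $[v]$ has delay $|v|$, the sum $[\cL]=\sum_{v\in\cL}[v]$ is finite
in each matrix entry, for every binary language $\cL$. If a concatenation
$\cL\cL'$ is unambiguous, then $[\cL\cL']=[\cL'][\cL]$.

By (\ref{Edyck}), the operator $[\gamma(D_X)]$ solves the equation
$Y=1+YE_{\bar X}YE_X$. It is the only operator that does. Indeed, two solutions
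$Y$ and $Y'$ satisfy
$$Y+Y'=(Y+Y')E_{\bar X}YE_X+Y'E_{\bar X}(Y+Y')E_X ,$$
so if $Y+Y'$ has delay $n$, it has delay $n+1$. Moreover, $[\gamma(D_X)]+1$ has
delay $1$. Hence exactly one choice of $K_2$ and $K_3$ makes (E1) vanish. For
this choice, the values of (E2) and (E3) are the operators $[\cL]$ with
$\cL\in\cF$.

For (1), take $p$ from Claim~\ref{C1} and let $Pu=p\cdot u$. Every $\Pi_v$ is
diagonal, so $[v]=0$ whenever $v$ does not occur in $p$. Thus $[\cL]=0$ for all
$\cL\in\cF$.

For (2), let $v\in\cL\in\cF$. Any other word $v'\in\cL$ differs from $v$ at
some common position, because $\cL$ is prefix-free. As the $P_k$ are commuting
idempotents, we get $\Pi_{v'}\Pi_v=0$ and $\Pi_v\Pi_v=\Pi_v$. By (\ref{Ecyl}),
$$0=[\cL]\,\Pi_v=z^{|v|}\Pi_v .$$
Hence $\Pi_v=0$, and $v$ does not occur in $p$. Now apply Claim~\ref{C1}.
\qed
\end{pf}

\paragraph{Construction of a game structure associated to $M$}

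We first describe the game in terms of streams. Agent $13$, the opponent,
produces three {\em input} streams $x,y,w$. Each other agent sees one or two
streams, its {\em view}, and produces finitely many {\em output} streams. The
views are as follows, where $b,k_1,k_2,k_3$ are outputs of agent~$2$:
$$
\begin{array}{rl@{\qquad}rl@{\qquad}rl}
1: & (x,\ y)   & 5: & (y,\ x+w)   & 9:  & (x,\ y+zk_1)\\
2: & (x,\ w)   & 6: & (w,\ x+y)   & 10: & (x,\ y+zk_2)\\
3: & (y,\ w)   & 7: & (x+y,\ x+w) & 11: & (x,\ y+zk_3)\\
4: & (x,\ y+w) & 8: & (x,\ y+zw)  & 12: & y+zb
\end{array}
$$
We put $k_0=w$, so that the view of agent $8+j$ is $(x,y+zk_j)$ for
$0\leq j\leq 3$.

Let $\cM$ be the set of all prefixes of the monomials that occur in $\cE$,
including the empty monomial $1$. With $j\in\{1,2,3\}$ and $\mu\in\cM$:
\begin{itemize}
\item agent $1$ has the outputs $a$, $a'$, $e$, $l_j$, and $f_\mu$;
\item agent $2$ has the outputs $b$, $b'$, $e'$, $k_j$, and $h_\mu$;
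\item agent $3$ has the outputs $c$ and $c'$.
\end{itemize}
All other outputs are introduced by the notation $\theta\by i$. It means that
agent $i$ is given one more output, which is required to equal the stream
$\theta$. The requirements are:
\begin{itemize}
\item[(R1)] $a+b\by 4$,\quad $a+c\by 5$,\quad $b+c\by 6$,\quad
  $a+b+c+x\by 7$;
\item[(R2)] $a+b'\by 8$,\quad $b'+c'\by 6$,\quad $a'+c'\by 5$,\quad
  $a'+zb\by 8$;
\item[(R3)] $l_j+k_j\by 4$ for $j=1,2,3$, and $k_1\by 3$;
\item[(R4)] $e+zk_1\by 8$,\quad $e+e'\by 12$,\quad $a'+e'\by 9$;
\item[(R5)] $f_\mu+h_\mu\by 4$ for $\mu\in\cM$, and
  $f_\mu+h_{\mu g_j}\by 8+j$ whenever $0\leq j\leq3$ and $\mu g_j\in\cM$;
\item[(R6)] $h_1=w$, and $h_{\mu_1}+\cdots+h_{\mu_r}=0$ for each polynomial
  $\mu_1+\cdots+\mu_r$ in $\cE$.
\end{itemize}
Each requirement says that a certain sum of inputs, outputs and delayed outputs
is zero. We call this sum its {\em error stream}.

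We now define $\cG$. Step $t$ is the transition from $s_t$ to $s_{t+1}$, and
$s_0=0$. An action of agent $13$ is a vector in $\F^3$, and its action in step
$t$ is $(x_t,y_t,w_t)$. An action of any other agent has one bit for each of
its outputs, and its action in step $t+1$ gives bit $t$ of these outputs. A
state consists of three blocks, which are updated as follows:
\begin{itemize}
\item $cur$ receives the action of agent $13$;
\item $old$ receives the previous value of $cur$ and the actions of agents
  $1,\ldots,12$;
\item $err$ receives one bit for each requirement. This bit is the sum that
  defines the error stream, with inputs read from $cur$, outputs read from the
  actions, and delayed outputs read from $old$.
\end{itemize}
An agent $i\leq12$ observes the sums that define its view, with inputs read
from $cur$ and delayed streams read from $old$. Agent $13$ observes the whole
state. The proposition $ok$ holds on the subspace $err=0$.

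The structure $\cG$ is linear and can be computed from $M$. Each block is
updated from the actions and the blocks listed before it, so $T^3=0$.

Suppose that the coalition plays $0$ in step $0$. Then the observation of an
agent in $s_{t+1}$ is bit $t$ of its view, and the block $err$ of $s_{t+2}$
holds bit $t$ of the error streams. Therefore, strategies that play $0$ in step
$0$ correspond to causal maps from views to outputs. They are winning iff
(R1)--(R6) hold for all inputs $x,y,w$.

\paragraph{Proof of the correctness of the construction}

We start with the direction in which the agents behave as intended.

\begin{claim}\label{C3}
If $M$ is immortal, then $(\cG,0)\models_{iR}\coal{\{1,\ldots,12\}}\Box ok$.
\end{claim}
\begin{pf}
By Claim~\ref{C2}, $\cE$ has a solution with $K_1u=p\cdot u$. Identify each
monomial with its value at this solution. Agents $1$, $2$ and $3$ output
$$
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l@{\qquad}l}
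a=x\cdot y, & a'=zx\cdot y, & e=zp\cdot y, & l_j=K_jy, & f_\mu=\mu y,\\
b=x\cdot w, & b'=x\cdot zw, & e'=z(p\cdot x\cdot w), & k_j=K_jw, &
  h_\mu=\mu w,\\
c=y\cdot w, & c'=y\cdot zw.
\end{array}
$$
These are causal functions of their views, and (R6) holds. It remains to check,
for each requirement $\theta\by i$, that $\theta$ is a causal function of the
view of agent $i$. This follows from $k_1=K_1w$ and from the identities
$$
\begin{array}{ll@{\qquad}l}
\mbox{(R1)} & a+b=x\cdot(y+w), & a+c=y\cdot(x+w),\\
            & b+c=w\cdot(x+y), & a+b+c+x=(x+y)\cdot(x+w),\\[2pt]
\mbox{(R2)} & a+b'=x\cdot(y+zw), & b'+c'=zw\cdot(x+y),\\
            & a'+c'=y\cdot z(x+w), & a'+zb=zx\cdot(y+zw),\\[2pt]
\mbox{(R3)} & l_j+k_j=K_j(y+w),\\[2pt]
\mbox{(R4)} & e+zk_1=zp\cdot(y+zw), & e+e'=zp\cdot(y+zb),\\
            & a'+e'=zx\cdot(y+zk_1),\\[2pt]
\mbox{(R5)} & f_\mu+h_\mu=\mu(y+w), & f_\mu+h_{\mu g_j}=\mu(y+zk_j).
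\end{array}
$$
The last identity for (R1) uses $x\cdot x=x$.
\qed
\end{pf}

For the converse, we first remove constants from the strategies.

\begin{claim}\label{C4}
If the coalition has a winning family of strategies from $0$, then it has one
that always plays $0$ when the opponent always plays $0$.
\end{claim}
\begin{pf}
Let $\sigma$ be winning. Let $\bar s_n$ and $\bar\alpha_{i,n}$ be the states and
the actions that occur under $\sigma$ when the opponent always plays $0$. Put
$$\sigma_i'(s_0\cdots s_n)=
  \sigma_i\big((s_0+\bar s_0)\cdots(s_n+\bar s_n)\big)+\bar\alpha_{i,n}.$$
This is a strategy, because $\sim_i$ is invariant under translations. Fix a
sequence of actions of the opponent. If $(s_n)$ is the outcome of $\sigma$
against it, then, by induction and linearity, $(s_n+\bar s_n)$ is the outcome
of $\sigma'$. Since $ok$ holds on a subspace, $\sigma'$ is winning. Against the
zero sequence, all its states and actions are $0$.
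\qed
\end{pf}

Fix a winning family as in Claim~\ref{C4}. In particular, it plays $0$ in step
$0$. The views of agents $1$, $2$ and $3$ consist of inputs only, so their
outputs are causal maps $V^2\ra V$. We write them as $a(x,y)$, $b(x,w)$,
$c(y,w)$, and so on. All of them vanish at $(0,0)$. For such a map $\varphi$,
its {\em mixed part} is
$$\widehat\varphi(u,v)=\varphi(u,v)+\varphi(u,0)+\varphi(0,v).$$

We use a requirement $\theta\by i$ in only one way: if two input triples
$(x,y,w)$ give agent $i$ the same view, then they give $\theta$ the same value.
Three cases occur repeatedly. Let $\varphi(x,y)$, $\psi(x,w)$ and $\chi(y,w)$
be maps that vanish at $(0,0)$.
\begin{itemize}
\item Suppose that $\varphi+\psi\by i$, and that the view of $i$ is $(x,y+Kw)$
  for an operator $K$. Comparing the inputs $(u,Kv,0)$ and $(u,0,v)$ gives
  $\varphi(u,Kv)+\varphi(u,0)=\psi(u,v)+\psi(u,0)$. Taking $u=0$, and then
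  adding this case to the general one, we get
  \begin{equation}\label{EA}
  \varphi(0,Kv)=\psi(0,v),\qquad \widehat\varphi(u,Kv)=\widehat\psi(u,v).
  \end{equation}
\item Suppose that $\varphi+\chi\by 5$. Comparing $(u,v,0)$ and $(0,v,u)$ gives
  $\varphi(u,v)+\varphi(0,v)=\chi(v,u)+\chi(v,0)$, and hence
  \begin{equation}\label{EB}
  \varphi(u,0)=\chi(0,u),\qquad \widehat\varphi(u,v)=\widehat\chi(v,u).
  \end{equation}
\item Suppose that $\psi+\chi\by 6$. Comparing $(u,0,v)$ and $(0,u,v)$ gives
  $\psi(u,v)+\psi(0,v)=\chi(u,v)+\chi(0,v)$, and hence
  \begin{equation}\label{EC}
  \psi(u,0)=\chi(u,0),\qquad \widehat\psi(u,v)=\widehat\chi(u,v).
  \end{equation}
\end{itemize}

\begin{claim}\label{C5}
The maps $K_ju=k_j(0,u)$, for $j=1,2,3$, are operators and form a solution of
$\cE$. Moreover, $k_1(x,w)=K_1w$ for all $x$ and $w$.
\end{claim}
\begin{pf}
The inputs $(0,u,v)$ and $(0,0,u+v)$ give agent $4$ the same view. By (R3),
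$l_j(0,u)+K_jv=K_j(u+v)$. Taking $v=0$ shows that $l_j(0,u)=K_ju$. Hence $K_j$
is additive and, being causal, it is an operator. The inputs $(x,0,w)$ and
$(0,0,w)$ give agent $3$ the same view, so $k_1(x,w)=K_1w$.

Let $K_0$ be the identity. By (R5) and (\ref{EA}), $f_\mu(0,u)=h_\mu(0,u)$. The
inputs $(0,0,u)$ and $(0,zK_ju,0)$ both give agent $8+j$ the view $(0,zK_ju)$.
Hence, for $\mu g_j\in\cM$,
$$h_{\mu g_j}(0,u)=f_\mu(0,zK_ju)=h_\mu(0,zK_ju).$$
Since $h_1(0,u)=u$, induction on the length of $\mu$ shows that
$u\mapsto h_\mu(0,u)$ is the value of $\mu$ under the substitution $g_j=zK_j$.
By (R6), every polynomial of $\cE$ vanishes.
\qed
\end{pf}

\begin{claim}\label{C6}
Let $P=K_1$ and $B=\widehat a$. For all streams $u$ and $v$:
\begin{enumerate}
\item[(i)] $B(u,v)=B(v,u)$;
\item[(ii)] $B(u,u)=u$;
\item[(iii)] $B(zu,zv)=zB(u,v)$;
\item[(iv)] $B(u,Pv)=PB(u,v)$.
\end{enumerate}
\end{claim}
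\begin{pf}
Apply (\ref{EA}), (\ref{EB}) and (\ref{EC}) to the first three requirements in
(R1). We obtain $B=\widehat b=\widehat c$ and $B(u,v)=\widehat c(v,u)$, which
proves (i). We also obtain
$$a(0,u)=b(0,u),\qquad a(u,0)=c(0,u),\qquad b(u,0)=c(u,0).$$
These six terms cancel in the sum of the three mixed parts, so
$$a(u,u)+b(u,u)+c(u,u)=\widehat a(u,u)+\widehat b(u,u)+\widehat c(u,u)=B(u,u).$$
The inputs $(u,u,u)$ and $(0,0,0)$ give agent $7$ the same view. By the last
requirement in (R1), the left-hand side equals $u$. This proves (ii).

The four requirements in (R2) give, in order,
$$\widehat{b'}(u,v)=B(u,zv),\qquad \widehat{c'}=\widehat{b'},\qquad
  \widehat{a'}(u,v)=\widehat{c'}(v,u),\qquad \widehat{a'}(u,zv)=zB(u,v).$$
By the first three and (i), $\widehat{a'}(u,v)=B(zu,v)$. The fourth is then
(iii).

By Claim~\ref{C5} and (\ref{EA}), the first requirement in (R4) gives
$e(0,zv)=zPv$ for all $v$. The inputs $(u,0,v)$ and $(0,zb(u,v),0)$ both give
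agent $12$ the view $zb(u,v)$. Hence the second requirement gives
$$e(u,0)+e'(u,v)=e(0,zb(u,v))=zPb(u,v).$$
Take mixed parts. The term $e(u,0)$ disappears and $zP$ is linear, so
$\widehat{e'}(u,v)=zPB(u,v)$. Finally, the view of agent $9$ is $(x,y+zPw)$ by
Claim~\ref{C5}. The third requirement in (R4), with (\ref{EA}) and (iii), gives
$$\widehat{e'}(u,v)=\widehat{a'}(u,zPv)=B(zu,zPv)=zB(u,Pv).$$
Since $z$ is injective, (iv) follows.
\qed
\end{pf}

The next argument adapts the classical proof that the centroid of a perfect
algebra is commutative \cite[Chapter~X]{Jac}.

\begin{claim}\label{C7}
The shifts of $P$ are pairwise commuting idempotents.
\end{claim}
\begin{pf}
By (iii) and (iv),
$$z^kB(u,P_kv)=B(z^ku,Pz^kv)=Pz^kB(u,v)=z^kP_kB(u,v),$$
so (iv) holds for every shift $P_k$. Together with (i) and (ii), this gives
$$P_jP_ku=P_jP_kB(u,u)=P_jB(u,P_ku)=P_jB(P_ku,u)=B(P_ku,P_ju).$$
By (i), the last expression is symmetric in $j$ and $k$. By (ii), it equals
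$P_ku$ when $j=k$.
\qed
\end{pf}

By Claims~\ref{C5}, \ref{C7} and \ref{C2}, the machine $M$ is immortal whenever
the coalition wins. With Claim~\ref{C3} and Hooper's theorem, we have proved
our main result.

\begin{thm}\label{T1}
It is undecidable, given a linear game structure $\cG$ over $\F$ with thirteen
agents, whether
$$(\cG,0)\models_{iR}\coal{\{1,\ldots,12\}}\Box ok .$$
This holds even if $T^3=0$, the maps $O_1,\ldots,O_{12}$ have rank at most two,
and $Act_{13}=\F^3$.
\end{thm}

\begin{remark}
The winning strategies in \cite{DT} are primitive recursive. Some linear
structures have a winning family of strategies but no computable one. Indeed,
Jeandel \cite{Jea} constructed an immortal machine that halts from every
computable configuration. Suppose that the associated structure had a
computable winning family. Claim~\ref{C4} preserves computability, so the
diagonal of $P$ would be computable, and so would the sequence of instructions
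that it encodes. The visited cells form an interval, which is a decidable set.
Filling them as in Claim~\ref{C1}, and all other cells with a fixed symbol,
would give a computable configuration from which the machine runs forever.
\end{remark}

\section{Coalitions of Two Agents}

We now show that Theorem~\ref{T1} fails for the coalition of \cite{DT}. The
proof tracks the knowledge of the agents up to homomorphic equivalence,
following Berwanger, Kaiser and Puchala \cite{BKP}. Linearity ensures that only
finitely many knowledge situations arise.

Let $\cG$ have linear dynamics, and let $Z$ be the set of states labeled by
$ok$. Let $W$ be the sum of the images of the maps $T_j$ with
$j\notin\{1,2\}$. In each step, the opponents add an arbitrary vector of $W$ to
the state.

A {\em position} is a triple $(U_1,U_2,H)$, where $U_1$ and $U_2$ are non-empty
subsets of $S$ and $H$ is a subspace. It stands for the following game. The
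opponents choose $u_1\in U_1$, $u_2\in U_2$, and a starting state in
$u_1+u_2+H$. Agent $i$ is told $u_i$, and receives its observations of all
states after the starting one. The position is {\em winnable} if agents $1$ and
$2$ have strategies, based on this information, that keep all states in $Z$.
Thus $(\cG,s)\models_{iR}\coal{\{1,2\}}\Box ok$ iff $(\{s\},\{0\},\{0\})$ is
winnable.

To describe one step, put $I_i=S\times O_iS$ and consider the subspace
$$\Lambda=\{((v_1,O_1s),(v_2,O_2s),s)\mid
   v_1,v_2\in S,\ s\in v_1+v_2+TH+W\}$$
of $I_1\times I_2\times S$.

\begin{claim}\label{C8}
From $H$ one can compute a vector space $C$, linear maps $\phi_i:I_i\ra C$ and
$\rho_i:I_i\ra S$, and a subspace $H'$ of $S$ such that
$$(\eta_1,\eta_2,s)\in\Lambda\quad\mbox{iff}\quad
  \phi_1\eta_1=\phi_2\eta_2\ \mbox{ and }\ s\in\rho_1\eta_1+\rho_2\eta_2+H'.$$
\end{claim}
\begin{pf}
Let $\Lambda_0$ be the projection of $\Lambda$ to $I_1\times I_2$. Let
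$C=(I_1\times I_2)/\Lambda_0$, and write the quotient map as
$\phi_1\eta_1+\phi_2\eta_2$. Choose a linear map $\Lambda_0\ra S$ whose graph
lies in $\Lambda$, extend it linearly to $I_1\times I_2$, and write it as
$\rho_1\eta_1+\rho_2\eta_2$. Take $H'=\{s\mid(0,0,s)\in\Lambda\}$.
\qed
\end{pf}

Fix these data for each $H$. A {\em move} at $(U_1,U_2,H)$ is a pair of maps
$m_i:U_i\ra Act_i$. Given a move and $c\in C$, let
$$X_{i,c}=\{\eta\mid \eta=(Tu+T_im_i(u),o)\mbox{ for some }u\in U_i,\
  o\in O_iS,\mbox{ and }\phi_i\eta=c\}.$$
The {\em successors} of the move are the positions
$(\rho_1X_{1,c},\rho_2X_{2,c},H')$, for those $c$ for which $X_{1,c}$ and
$X_{2,c}$ are both non-empty. Let $\cW$ be the greatest set of positions in
which each member satisfies $U_1+U_2+H\subseteq Z$ and has a move whose
successors all lie in $\cW$.

\begin{claim}\label{C9}
A position is winnable iff it belongs to $\cW$.
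\end{claim}
\begin{pf}
Fix a suitable move at each position of $\cW$. Agent $i$ maintains the current
position and its own vector $u_i$. It plays $m_i(u_i)$, receives an observation
$o_i$, and forms $\eta_i=(Tu_i+T_im_i(u_i),o_i)$. If $s$ is the new state, then
$(\eta_1,\eta_2,s)\in\Lambda$. By Claim~\ref{C8}, both agents obtain the same
value $c=\phi_i\eta_i$. They pass to the successor given by $c$, and agent $i$
replaces $u_i$ by $\rho_i\eta_i$. The position stays in $\cW$, and the state
stays in $u_1+u_2+H\subseteq Z$ for the current values of $u_1$, $u_2$ and $H$.

Conversely, take winning strategies at $(U_1,U_2,H)$. Then
$U_1+U_2+H\subseteq Z$, and the first actions define a move. It suffices to
show that each of its successors, given by some $c$, is winnable. For every
$u_i'\in\rho_iX_{i,c}$, choose a pair $(u_i,o_i)$ that yields an element
$\eta_i\in X_{i,c}$ with $\rho_i\eta_i=u_i'$. When told $u_i'$, agent $i$ plays
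as it would have done after being told $u_i$ and observing $o_i$.

If $s\in u_1'+u_2'+H'$, then $(\eta_1,\eta_2,s)\in\Lambda$ by Claim~\ref{C8}.
So, in the original game, the opponents can choose $u_1$ and $u_2$ and reach
$s$ in one step, with the observations $o_1$ and $o_2$. Hence every outcome of
the new strategies is a suffix of an outcome of the original ones, and stays
in~$Z$.
\qed
\end{pf}

There are finitely many positions and moves, so $\cW$ can be computed by
repeatedly deleting the positions that violate its defining condition.

\begin{thm}\label{T2}
It is decidable, given a game structure $\cG$ with linear dynamics and a state
$s$, whether $(\cG,s)\models_{iR}\coal{\{1,2\}}\Box ok$. The labeling and the
number of other agents may be arbitrary.
\end{thm}

A single nonlinear step is enough to lose this decidability. Call a $CGS$ with
three agents a {\em choice among $n$ linear structures} if it consists of a
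state $s_{init}$, labeled by $ok$, and of $n$ disjoint linear structures, and
if at $s_{init}$ agent $3$ selects the structure whose zero state comes next.
States of different structures may be indistinguishable. The following
reduction is the usual simulation of many provers by two \cite{FRS}.

\begin{cor}\label{Cor}
It is undecidable, given a choice $\cH$ among twelve linear structures, whether
$(\cH,s_{init})\models_{iR}\coal{\{1,2\}}\Box ok$.
\end{cor}
\begin{pf}
Let $\cG$ be as in Theorem~\ref{T1}. For $1\leq i\leq12$, define a linear
structure $\cG_i$ with states $(s,r)\in S\times Act_i$. Agent $1$ supplies
actions $(\alpha_1,\ldots,\alpha_{12})$ for the whole coalition of $\cG$, agent
$3$ supplies $\alpha_{13}$, and agent $2$ supplies some $\beta\in Act_i$. The
component $s$ is updated as in $\cG$, and $r$ receives $\alpha_i+\beta$. The
proposition $ok$ holds iff it holds at $s$ and $r=0$. In $\cH$, agent $1$
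observes only $s$, and agent $2$ observes $i$ and $O_is$. All agents recognize
$s_{init}$.

If $(\sigma_i)$ is winning in $\cG$, then agents $1$ and $2$ win in $\cH$: agent
$1$ plays all the $\sigma_i$, and agent $2$ plays $\sigma_i$ in $\cG_i$.

Conversely, suppose that they win in $\cH$. The behavior of agent $2$ in
$\cG_i$ is a strategy $\sigma_i$ for agent $i$ of $\cG$. Fix the actions of
agent $3$ after its first move. The values of $s$ and the actions of agent $1$
then do not depend on $i$. Since $r$ stays $0$ in $\cG_i$, the $i$th action
supplied by agent $1$ is always the one prescribed by $\sigma_i$. Hence the
values of $s$ form the corresponding outcome of $(\sigma_i)$ in $\cG$, and they
all satisfy $ok$.
\qed
\end{pf}

\section{Conclusions}

The undecidability of model checking $ATL_{iR}$ does not require any nonlinear
operation in the system. A safety goal given by linear equations over $\F$
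suffices for a coalition of twelve agents. The nonlinear part of the simulation
is carried out by the strategies, and it is forced on them by the way their
observations overlap.

The least coalition size for which $\coal{A}\Box ok$ is undecidable on linear
structures lies between three and twelve, and we have not determined it. Our
proof uses the identity $x\cdot x=x$ and characteristic two. We leave open
whether Theorem~\ref{T1} has an analogue over every finite field.

\end{document}
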